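# A Window-based Method for Area-Time Optimal Division and Elementary Functions in VLSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the area-time complexity of division and of the elementary functions in Thompson's synchronous VLSI model, where every wire has unit delay. For every $T$ with $\log_2 n\le T\le\sqrt n$, the correctly rounded quotient or square root of $n$-bit significands is computed in time $O(T)$ and area $O(n^2/T^2)$. The same bounds hold for evaluating, with absolute error $2^{-n}$, any fixed expression built from the arithmetic operations, $\exp$ and $\ln$, on a compact domain that avoids its singularities and branch cuts. A matching lower bound is proved for every real, twice continuously differentiable, non-affine function on an interval. Optimal dividers were previously known for $T=\Omega(\log^{1+\epsilon}n)$. To our knowledge, no optimal design for the exponential or the logarithm was known at any latency. The method replaces a long truncated iteration by one exact integer of $O(n)$ bits, which is evaluated in independent residue channels. The results are asymptotic.

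## 1 Introduction

Dividers and elementary function units are judged by area and latency, and the natural yardstick is a multiplier of the same wordlength. In Thompson's model [1], a chip of area $A$ that multiplies $n$-bit numbers in time $T$ satisfies $AT^2=\Omega(n^2)$ [2], [3]. This bound is attained for all $T$ from order $\log n$ to order $\sqrt n$ [4]. The question is whether the other operations of a floating point unit cost more.

Functional iteration suggests that they might. Goldschmidt's algorithm [5] and Newton's method use about $\log n$ dependent multiplications, with a truncation after each one. At logarithmic latency, however, only a bounded number of full-length multiplications can follow one another.

Existing designs do not close this gap. Mehlhorn [6] obtained $AT^2=O(n^2)$ for division and square root when $T=\Omega(\log^2 n)$. Mehlhorn and Preparata [7] reached $T=\Omega(\log^{1+\epsilon}n)$ for division, which left the minimum latency open. Logarithmic depth is possible with polynomially many gates [8], and even with $n^{1+\epsilon}$ gates [9], but these gate counts do not give optimal area. The size-optimal dividers of [10] have depth $O(\log n\log\log n)$. For the logarithm, the arithmetic-geometric mean (AGM) [11], [12] uses about $\log n$ dependent operations at full precision, so a direct implementation loses a factor $\log^2n$ in $AT^2$.

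A way forward is suggested by the error analysis of Yuan, Dai and Lou [13]. They separate the error of Goldschmidt division into an accumulative error term (AET) and a convergent error term (CET). Their analysis explains the rectangular multipliers of [14]: a factor $1+z$ with $|z|\approx2^{-e}$ needs only the bits of $z$ from position $e$ to about $2e$. We call such a number, whose length is proportional to its number of leading zeros, a *window*.

In this paper, we use the fact that a product of windows is again a window. Every such product that is large enough to matter has only $O(n)$ bits, so it never has to be truncated and can be computed in residue arithmetic. Hierarchical layouts then deliver the windows to the residue channels at the cost of a bounded number of multiplications. For all $\log n\le T\le\sqrt n$, this gives time $O(T)$ and area $O(n^2/T^2)$ for correctly rounded division and square root. It gives the same bounds for $n$-bit approximation of fixed elementary expressions away from their singularities and branch cuts (Theorem 5.1). Theorem 6.1 gives the matching lower bound.

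Several ingredients are known. Splitting an argument into blocks of geometrically growing length is due to Brent [15]. Residue arithmetic for division comes from [8], and iterations of very high order appear in [7], [9], [10]. Bini and Pan [16] postpone truncation in power series inversion. Section 3.3 starts from a preconditioned fixed-point equation of Krawczyk's type [17]. The new parts are the exact forms of length $O(n)$ and the layouts that evaluate them within a constant factor of the lower bound.

Section 2 fixes the model. Section 3 derives the exact forms, and Section 4 bounds the area and time needed to evaluate them. The arithmetic units are assembled in Section 5, and optimality is discussed in Section 6. Each numbered statement is proved by the derivation that precedes it.

## 2 Background

A chip is a synchronous network of nodes, each a finite automaton from a fixed finite list with a prescribed initial state. Nodes occupy grid points. Wires follow edge-disjoint grid paths, may cross, and carry one bit per cycle whatever their length. Each input bit is read once and each output bit is written once, at a node and cycle fixed in advance. A node reads or writes at most one such bit per cycle.

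The area of a chip is that of its enclosing rectangle, and its *side* is that of its enclosing square. Numbers are in two's complement fixed point, and a complex number is a pair of real numbers. We write $\log$ for $\log_2$, and assume that $n$ is large and $T$ is an integer. Two standard facts are used.

**(F1)** Adding a node or a wire to a layout increases its side by $O(1)$, since it suffices to insert $O(1)$ empty rows and columns [18]. Thus a network of $g$ nodes has side $O(g)$. Also, $c$ layouts of side $\sigma$ fit in side $\lceil\sqrt c\,\rceil\sigma$.

**(F2)** Iterated sums, iterated products and division with remainder of integers of total length $\ell$ have circuits of size $\ell^{O(1)}$ and depth $O(\log\ell)$ [8], with bounded fan-out [19]. By Kronecker substitution, so do iterated sums and products of dense polynomials over $\mathbb Z[\mathrm i]$.

A long number travels in *packets* of $T$ consecutive bits, each sent serially on its own wire behind a start bit. An operation on $O(n)$-bit numbers is *cheap* if it takes time $O(T)$ and side $O(n/T)$ in this format. By (F1), a bounded number of cheap operations compose to a cheap one.

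Addition, subtraction, comparison and exact division by a fixed integer are finite-state computations, and they are cheap for $\log n\le T\le\sqrt n$. The packets are stored in folded shift registers, which fit in side $O(\sqrt n)$. One serial pass finds the state transition of each packet. A prefix network of $O(n/T)$ gates and depth $O(\log n)$ supplies the initial states, and a second pass produces the result. Fixed shifts, truncations, stored constants and selection by a control bit are likewise cheap.

A *cell* is a combinational circuit with shift registers and a timer. It collects its input packets, waits for the circuit to settle, and emits the result. A circuit or cell is *small* if it has $\log^{O(1)}n$ nodes and depth $O(\log n)$.

Goldschmidt division starts from $N_0=a$, $D_0=b$ and sets $N_{i+1}=N_iF_i$, $D_{i+1}=D_iF_i$. If these products are exact, then for any choice of factors
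$$N_i-a/b=-(a/b)(1-D_i).\tag{1}$$

## 3 Error Analysis

This section replaces two kinds of long computation by exact integers. A *ring program* is a sequence of additions, subtractions and multiplications that starts from its inputs and the constants $1/2$ and $\mathrm i$. It can be executed modulo any odd integer.

### 3.1 Windows

Fix integers $r\ge4$ and $q\ge1$, and put
$$s=4^q,\qquad m=rs,\qquad m_j=m/4^j\quad(0\le j\le q).$$
Let $z$ have $m$ fractional bits, with $|\Re z|,|\Im z|\le2^{-r}$. For $j<q$, let $z^{[j]}$ be $z$ with both parts truncated toward zero to $m_j$ fractional bits, and let $z^{[q]}=0$. The windows $z_j=z^{[j-1]}-z^{[j]}$, $1\le j\le q$, satisfy
$$z=\sum_jz_j,\qquad |z_j|\le\sqrt2\,2^{-m_j},\qquad Z_j:=2^{4m_j}z_j\in\mathbb Z[\mathrm i].\tag{2}$$
Thus $Z_j$ has $O(m/4^j)$ bits. Moreover,
$$\sum_j|z_j|\,2^{m_j/2}\le2^{1-r/2}\le\tfrac12 .\tag{3}$$
We also write $z(t)=\sum_jz_jt^{m_j/r}$. This is a polynomial in $t$ with $z(0)=0$ and $z(1)=z$.

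### 3.2 Convergent Error Term

Consider a series $f(z)=\sum_dc_dz^d$ with $|c_d|\le1$ and $d!\,c_d\in\mathbb Z$. The cases needed are $1/(1-z)$, $\ln(1-z)$ and $e^z$.

Give a multi-index $l=(l_1,\dots,l_q)$ the degree $|l|=\sum l_j$ and the weight $W(l)=\sum l_jm_j$. A set $\Lambda$ of multi-indices is *admissible* if it contains every $l$ with $W(l)\le2m$ and none with $W(l)>4m$. Expanding $f(z_1+\dots+z_q)$ and keeping the terms in $\Lambda$ gives
$$f_\Lambda=\sum_{l\in\Lambda}c_{|l|}\,|l|!\prod_j\frac{z_j^{l_j}}{l_j!}.$$

An omitted monomial has weight above $2m$, so its modulus is at most $2^{-m}\prod_j(|z_j|2^{m_j/2})^{l_j}$. The multinomial theorem and (3) therefore bound the total error by $2^{-m}\sum_d2^{-d}$. A retained monomial has degree at most $4m/r=4s$, and by (2) it has at most $4W(l)\le16m$ fractional bits. Finally, $|f_\Lambda|\le2$.

**Lemma 3.1.** *For every such series and every admissible $\Lambda$, we have $|f(z)-f_\Lambda|\le2^{1-m}$. The number $E=(4s)!\,2^{16m}f_\Lambda$ is a Gaussian integer of $O(m+s\log s)$ bits.*

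Two choices of $\Lambda$ will be used. For $\Lambda=\{l:W(l)\le2m\}$,
$$f_\Lambda=\sum_{u\le2s}[t^u]\sum_{d\le2s}c_d\,z(t)^d,\tag{4}$$
where $[t^u]$ extracts a coefficient. Hence $E$ is given by a ring program of length $(s\log m)^{O(1)}$ in the $Z_j$. Modulo a fixed odd integer of $w$ bits, (F2) gives a circuit for $E$ of size $(sw)^{O(1)}$ and depth $O(\log(sw))$.

The second choice is for $f(z)=e^z$ when $s$ is very large. Put $\Delta=2m/q$ and
$$\Lambda=\Big\{l:\sum_j\lfloor l_jm_j/\Delta\rfloor\le q\Big\}.$$
This set contains every $l$ with $W(l)\le q\Delta=2m$, and its members satisfy $W(l)<2q\Delta=4m$. So it is admissible, and
$$f_\Lambda=\sum_{u\le q}[t^u]\prod_{j=1}^q\sum_{a=0}^qG_{j,a}t^a,\qquad G_{j,a}=\sum_{d:\ \lfloor dm_j/\Delta\rfloor=a}\frac{z_j^d}{d!}.\tag{5}$$
Here $d\le4s$. Different windows interact only through the $q(q+1)$ sums $G_{j,a}$.

### 3.3 Accumulative Error Term

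Next consider an iteration that has been run with about $r$ bits, and whose accumulated error must be removed to $m$ bits. Write its steps as a system $\Phi(v,x)=0$ of $L$ equations in $L$ unknowns. Each equation has integer coefficients and total degree at most two, and the input $x$ has $m$ fractional bits. Let $v$ be a solution, and let $J=\partial\Phi/\partial v$ there. All norms are maximum norms. We assume, as $r\to\infty$:

- $L$, the coefficients, $|x|$, $\|v\|$ and $\|J^{-1}\|$ are at most $2^{o(r)}$.
- Approximations $\hat v$ and $\hat G$ to $v$ and $J^{-1}$ are given, with $r$ fractional bits and errors at most $2^{-r+o(r)}$.

Write $x=\hat x+z$, where $\hat x$ is $x$ truncated to $r$ fractional bits. The error $y=v-\hat v$ satisfies
$$y=y-\hat G\,\Phi(\hat v+y,\hat x+z)=g+Ry+Bz+Q(y,z),$$
where $Q$ is homogeneous quadratic. The term $g=-\hat G\Phi(\hat v,\hat x)$ plays the role of the first-order AET. It has $3r$ fractional bits, the entries of $R$ and $B$ have $2r$, and the coefficients of $Q$ have $r$. The assumptions give $\|g\|,\|R\|\le2^{-r+o(r)}$ and $\|B\|,\|Q\|\le2^{o(r)}$.

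Now consider the equation
$$y=t(g+Ry)+Bz(t)+Q(y,z(t)).\tag{6}$$
For $|t|\le2^{r/2}$, inequality (3) gives $|z(t)|\le2^{1-r/2}$. On the ball $\|y\|\le2^{-r/4}$, the right side of (6) then has norm at most $2^{-r/2+o(r)}$ and Lipschitz constant at most $2^{-r/4+o(r)}$. It therefore has a unique fixed point in the ball, which is analytic in $t$. Write it as $y(t)=\sum_{u\ge1}y_ut^u$.

Uniqueness gives $y(1)=v-\hat v$. Cauchy's estimate gives $\|y_u\|\le2^{-ur/2}$, so the terms with $u>2s$ contribute at most $2^{-m}$ to $y(1)$.

Equation (6) also determines $y_u$ from its predecessors. By induction, $y_u$ has at most $(7u-1)r$ fractional bits. Indeed, the coefficient of $t^u$ in $z(t)$ has at most $4ur\le(7u-1)r$. The four terms of (6) then contribute at most
$$3r,\qquad(7u-6)r,\qquad(4u+2)r,\qquad r+(7u-2)r$$
fractional bits, respectively.

**Lemma 3.2.** *Under the two assumptions above, $\hat v+\sum_{u\le2s}y_u$ differs from $v$ by at most $2^{-m}$. Each of its coordinates, multiplied by $2^{14m}$, is a Gaussian integer of $O(m)$ bits. This integer is given by a ring program of length $(sL\log m)^{O(1)}$ in the $Z_j$ and the entries of $2^r\hat x$, $2^r\hat v$ and $2^r\hat G$.*

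## 4 Area-Time Bound

This section shows that such integers are cheap to compute. Call a latency *short* if $\log n\le T\le\log^Cn$, where $C$ is any fixed constant. Sections 4.1 and 4.2 treat short latencies, with digits of $w=T^5$ bits. Sections 4.3 and 4.4 treat the longer ones.

Real and imaginary parts are converted separately. A fixed bias makes each part nonnegative, and this bias is compensated inside the residue channels.

### 4.1 Constant Matrices

Consider the product of a fixed $k\times k$ matrix and a variable vector, both with nonnegative entries of $O(w)$ bits. Here $k$ is a power of two with $\sqrt n\le k\le n$.

Choose $\mu=O(w/T)$ pairwise coprime moduli in $[2^T,2^{2T})$ whose product exceeds every entry of the result. Powers of the first $\mu$ primes will do. One small cell per vector entry computes its $\mu$ residues. For each modulus, one array multiplies the reduced matrix by the reduced vector. One small cell per result entry then applies the Chinese remainder theorem.

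An array of order $k$ is built from four arrays of order $k/2$. Each input is copied to two of them, and the two partial results of each row are merged by carry-save adders. All numbers have $O(T)$ bits because $\log k\le T$. The depth is $O(\log n)$, and by (F1) the side satisfies
$$\sigma(k)\le2\sigma(k/2)+O(kT),\qquad\sigma(1)=O(T^2).$$
Thus $\sigma(k)=O(kT^2)$, also when the shift registers are added.

The $\mu$ arrays fit in side $O(\sqrt\mu\,kT^2)=O(kw/T)$. The $2k$ small cells fit in side $O(k)$. Cells and arrays are joined by $O(k\mu)=O(kw/T)$ serial wires.

**Lemma 4.1.** *At short latencies, the above matrix-vector product takes time $O(T)$ and side $O(kw/T)$.*

Now let the columns of the matrix be the base-$2^w$ digits of fixed nonnegative integers $C_i$. If the vector is $(y_i)$ and the result is $(u_j)$, then $\sum y_iC_i=\sum u_j2^{wj}$. Each $u_j$ has $O(w)$ bits, so the last sum takes $O(1)$ long additions. Negative $C_i$ are treated in a separate sum.

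**Corollary 4.1.** *At short latencies, a sum $\sum y_iC_i$ of $O(n/w)$ terms is cheap, if the $C_i$ are fixed $O(n)$-bit integers and the $y_i$ are nonnegative $O(w)$-bit inputs.*

### 4.2 Residue Channels at Short Latencies

Consider Gaussian integers $Z_0,\dots,Z_q$, where $q\le\log n$ and $Z_j$ has $O(n/4^j)$ bits. Suppose that they determine a Gaussian integer $E$ of $O(n)$ bits, subject to the following condition.

**(R)** For every modulus $M<2^w$ with no prime factor at most $n$, a circuit of depth $O(\log n)$ and side $O(\sqrt n)$ computes $E\bmod M$ from the residues $Z_j\bmod M$.

Choose moduli $M_1,\dots,M_k\in[2^{w/2},2^w)$ that are powers of distinct primes between $n$ and $n^2$. Take $k=\Theta(n/w)$ to be a power of four, large enough that $Z_j$ has at most $k/4^j$ digits and that $\Pi=\prod M_i$ exceeds both biased parts of $E$. Each modulus gets one cell containing the circuit of (R).

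Sending all residues from one place could require order $qn/T$ long wires. Instead, we place the $k$ cells at the leaves of a four-way tree of height $h=\lceil\log\log n\rceil$, with equally many at each leaf. Each input is then converted near the cells that use it.

For $j\le h$, the input $Z_j$ is broadcast in binary to all vertices of depth $j$. Each of these has a converter for its own $k/4^j$ moduli. The converter multiplies the digit vector of $Z_j$ by the matrix $(2^{wd}\bmod M_i)_{i,d}$ and sends the results to the cells, which reduce them. By Lemma 4.1, it has side $O(n/(4^jT))$. The inputs with $j>h$ are broadcast to the leaves, and each leaf has one converter of order $k/4^h$ for each of them.

Let $\sigma_j$ be the side of a subtree rooted at depth $j$. Its root adds one converter and $O(n/(4^jT))$ nodes and wires, because the lengths of the inputs passing through it form a geometric series. Hence
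$$\sigma_j\le2\sigma_{j+1}+O\!\Big(\frac n{4^jT}\Big),\qquad\sigma_h=O\!\Big(\frac{n\log n}{4^hT}+\frac{\sqrt{kn}}{2^h}\Big).$$
Since $2^h\ge\log n$ and $\sqrt w\ge T$, this gives
$$\sigma_0\le2^h\sigma_h+O\Big(\frac nT\sum_j2^{-j}\Big)=O(n/T).$$
The broadcast is pipelined and all converters work simultaneously, so the time is $O(T)$.

It remains to return to binary. Let $E$ now denote one biased part. Cell $i$ outputs $y_i=E(\Pi/M_i)^{-1}\bmod M_i$, so that $\sum y_i/M_i\equiv E/\Pi\pmod1$. Choose $H=O(n)$ with $2^H\ge k2^w\Pi$. Then
$$U:=\sum_iy_i\lceil2^H/M_i\rceil\bmod2^H=2^HE/\Pi+\theta,\qquad0\le\theta<k2^w,$$
and therefore $E=\lfloor U\Pi/2^H\rfloor$. Corollary 4.1 computes $U$, and then computes $U\Pi$ from the digits of $U$.

**Lemma 4.2.** *At short latencies, every $E$ with the stated input and output lengths that satisfies (R) is cheap. In particular, multiplication is cheap.*

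### 4.3 A Mesh of Word Processors

Let $P$ be a power of nine with $\log^{10}n\le P\le\log^{O(1)}n$, to be fixed in Section 5.3. Call a latency *long* if $2\sqrt P\log n\le T\le\sqrt n$. Choose powers of two
$$\omega\in[n/P,\,2n/P),\qquad\tau\in\big(T/(2\sqrt P),\,T/\sqrt P\,\big].$$
Then $\log\omega\le\tau\le\sqrt\omega$.

We need an $\omega$-bit multiplier with time $O(\tau)$ and side $O(\omega/\tau)$. These are the bounds of [4], and the following recursion provides them with $\tau$-bit packets. If $\tau\le8\log\omega$, use Lemma 4.2. Otherwise, Toom-Cook multiplication [12] reduces the task to 127 products of $(\omega/64)$-bit numbers and $O(1)$ operations of the kinds listed in Section 2. Use 36 multipliers with parameters $(\omega/64,\tau/8)$, four times each. Then
$$\text{side}\le6\cdot\text{side}'+O(\omega/\tau),\qquad\text{time}\le4\cdot\text{time}'+O(\tau).$$
Both $\omega/\tau$ and $\tau$ fall by a factor of eight at each level, so the bounds follow.

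Now form a $\sqrt P\times\sqrt P$ mesh. Each processor holds $O(1)$ words of $\omega$ bits, some of which may be preset constants, and runs a fixed program of length $O(\sqrt P)$. In one *step* of $O(\tau)$ cycles it can do one of the following:

- exchange a word with a neighbor;
- form the double-length sum, difference or product of two words;
- load a constant $c2^e$, where $c$ has $\log^{O(1)}n$ bits.

A processor and its links fit in side $O(\omega/\tau)$, so the mesh has side $O(n/T)$. Consequently, any mesh computation of $O(\sqrt P)$ steps is cheap.

On a square of $P'$ processors, the following tasks on $O(P')$ words take $O(\sqrt{P'}+\log n)$ steps.

1. A fixed permutation of words is performed by off-line mesh routing [20].
2. Two integers are multiplied by a Fourier transform modulo $2^{4\omega}+1$ [21]. The roots of unity are powers of two. The row and column transforms are computed directly by circulating their entries, and a prefix computation propagates the carries.
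3. A remainder modulo a number of known length is found by Newton's iteration with doubling precision. Products of many words and sums of many fractions are found by binary trees. In each case the sizes of successive stages form a geometric series. The term $\log n$ pays for the initial one-word reciprocal.

### 4.4 Residue Channels at Long Latencies

Consider Gaussian integers $Z_i$ of at most $\ell_i$ bits, where
$$\ell_i\ge\omega,\qquad\sum_i(\ell_i/n)^{1/5}=O(1).\tag{7}$$
Let $E$ be an $O(n)$-bit Gaussian integer given by a ring program of length at most $P^{1/8}$ in the $Z_i$. The mesh has only $O(n)$ bits of memory, so the residue channels must be processed in several passes.

Use the moduli $M_a=1+aK!\,2^\omega$ for $1\le a\le K$, where $K=16^h=\Theta(P)$ is large enough that their product $\Pi$ exceeds both biased parts of $E$. They are odd, occupy $O(1)$ words each, and can be generated by the processors. They are pairwise coprime, because a common prime factor of $M_a$ and $M_{a'}$ would divide $(a-a')K!\,2^\omega$, and hence $K!$.

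A call at depth $j$ has $K/16^j$ moduli and a square of $P/9^j$ processors. It receives every $Z_i$ reduced modulo the product of its moduli, and returns the corresponding residues of $E$. Its data fit in the square, since
$$\sum_i\min(\ell_i,n/16^j)\le\sum_i\ell_i^{1/5}(n/16^j)^{4/5}=O(n/16^{4j/5})=O(n/9^j).$$

The call divides its moduli into 16 equal groups, forms their products, and reduces the inputs modulo each product. By (7), only $O(16^{j/5})$ inputs are long enough to need reduction. Each has $O(P/16^j)$ words, so all reductions can run simultaneously.

The square is then divided into nine subsquares. One stores the data, while the other eight execute the 16 subcalls in two passes. No processor stores data for more than one suspended call, so $O(1)$ words per processor suffice.

At depth $h$ there is one modulus, and the square has between $P^{1/5}$ and $P^{1/4}$ processors, because $1-\log_{16}9=0.207\ldots$ The square can store all values of the ring program and execute each operation in $O(P^{1/8})$ steps. The step counts therefore satisfy
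$$\theta_j\le2\theta_{j+1}+O(\sqrt P/3^j),\qquad\theta_h=O(P^{1/4}).$$
The terms $\log n$ are absorbed because $P^{1/10}\ge\log n$. Since $2^h=O(P^{1/4})$, we obtain $\theta_0=O(\sqrt P)$.

Finally, preset constants give $y_a=E(\Pi/M_a)^{-1}\bmod M_a$. The mesh forms $\sum y_a/M_a$ over the denominator $\Pi$ and reduces the numerator modulo $\Pi$, which recovers $E$.

**Lemma 4.3.** *At long latencies, an $O(n)$-bit Gaussian integer is cheap if it is given by a ring program of length at most $P^{1/8}$ whose inputs satisfy (7).*

## 5 Implementation

### 5.1 Divider at Short Latencies

Choose a power of four $s=\Theta(n^\epsilon)$, where the constant $\epsilon>0$ is so small that the circuit for (4) has at most $\sqrt n$ gates. By (F1), condition (R) holds. Lemmas 3.1 and 4.2, followed by multiplication by a stored approximation of $1/((4s)!\,2^{16m})$, give the following.

**Corollary 5.1.** *Let the latency be short, $r\ge4$ and $m=rs=O(n)$. If $z$ has $m$ fractional bits and $|z|\le2^{-r}$, then computing $1/(1-z)$ or $\ln(1-z)$ within $2^{2-m}$ is cheap.*

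**Algorithm 1.** Division of $a,b\in[1,2)$.

1. Read $F$ with $|1-bF|\le2^{-4}$ from a table of constant size. Set $N=aF$, $D=bF$ and $r=4$.
2. Set $m=rs$, and let $z$ be $1-D$ truncated toward zero to $m$ fractional bits.
3. Compute $F\approx1/(1-z)$ by Corollary 5.1. Replace $N,D$ by the exact products $NF,DF$.
4. If $m\ge2n$, return $N$. Otherwise set $r=\min(m/2,\lceil2n/s\rceil)$ and go to step 2.

If $|1-D|\le2^{-r}$ before step 2, then after step 3
$$|1-D|\le\Big(\frac{16}{15}+4\cdot\frac{17}{16}\Big)2^{-m}<2^{3-m}\le2^{-m/2}.$$
Hence the invariant is preserved. Until its last increase, $r$ grows by a factor $s/2$ per iteration, so there are $O(1/\epsilon)=O(1)$ iterations. All exact products therefore have $O(n)$ bits, and the algorithm is cheap. By (1), its error is at most $2^{4-2n}$.

### 5.2 Exponential and Logarithm at Short Latencies

We first verify (R) for the formula (5), with $m=\Theta(n)$ and a value of $r$ to be chosen.

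A term $z_j^d/d!\bmod M$ has a fixed exponent $d\le n$. Reading $d$ in base $T$, we compute the power by $O(\log n/\log T)$ steps of the form $y\mapsto y^Tz_j^e\bmod M$, with $e<T$. By (F2), each step has depth $O(\log T)$. The whole term thus has depth $O(\log n)$ and size at most $T^c$, for an absolute constant $c\ge5$.

A sum $G_{j,a}$ has $O(s)$ terms. A four-way tree distributes $z_j$ to them and adds their values in carry-save form. With $N$ terms, its side satisfies $\sigma(N)\le2\sigma(N/4)+O(w)$, so it is $O(\sqrt s\,T^c)$. All $q(q+1)$ trees fit in side $O(\sqrt s\,T^{c+1})$, and the rest of (5) is a small circuit.

Choose $r=T^{2c+2}$. Then $s=m/r$ makes this side $O(\sqrt n)$. Also $4s\le n$, so the factorials are invertible modulo $M$, and $s\log s=O(n)$. By Lemmas 3.1 and 4.2, $e^z$ is cheap to $\Theta(n)$ bits for $|z|\le2^{-r}$.

For a complex argument with $|x|\le1$, we use the classical reduction by stored logarithms. Write
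$$x=\sum_j\xi_j\lambda_j+O(2^{-2r}),$$
where the $\xi_j$ are the $O(r)$ leading bits of both parts and the $\lambda_j$ are their place values. Fix numbers $\rho_j=e^{\lambda_j'}$ with $2r$ fractional bits such that $\lambda_j'=\lambda_j+O(2^{-2r})$. Then
$$e^x=e^z\prod_j\rho_j^{\xi_j},\qquad z=x-\sum_j\xi_j\lambda_j'=O(r2^{-2r}).$$
The product is computed by a small circuit, and Corollary 4.1 computes $z$ to $m$ bits. Hence $e^x$ is cheap.

For the logarithm, let $|x-1|\le2^{-7}$ and return to the parameters of Section 5.1. If $|y-\ln x|\le2^{-r-2}$, then $z=1-xe^{-y}$ has modulus at most $2^{-r-1}$, and
$$\ln x=y+\ln(1-z).$$
One exponential, one multiplication and Corollary 5.1 thus give $\ln x$ with error $O(2^{-rs})$. Start from $y=0$ and $r=4$, and update $r$ as in Algorithm 1. After $O(1)$ rounds the error is below $2^{-n}$, so $\ln x$ is cheap.

### 5.3 Exponential and Logarithm at Long Latencies

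The tables of Section 5.2 do not fit in $O(n)$ bits, so we use the AGM. Let $|x-1|\le2^{-7}$, choose $d$ with $2n\le2^d<4n$, and set
$$a_0=1,\quad b_0=2^{-2^d}x,\quad a_{j+1}=\frac{a_j+b_j}2,\quad b_{j+1}=\sqrt{a_jb_j},$$
with principal roots. The classical estimate [12, Section 4.8] states that, after a suitable number $I=O(\log n)$ of steps,
$$\Big|\frac\pi{2a_I}-\ln\frac4{b_0}\Big|\le2^{-2n}.\tag{8}$$
We may take $I>d$. With $\pi$ and $\ln2$ stored, it suffices to compute $1/a_I$.

The early $b_j$ are tiny, so we scale them by writing $b_j=u_j\beta_j$. The iteration becomes the quadratic system
$$\begin{aligned}
&2u_d=1,\quad a_0=1,\quad\beta_0=x,\quad\eta\,a_I=1,\\
&u_j=u_{j+1}^2,\quad\beta_{j+1}^2=a_j\beta_j&&(0\le j<d),\\
&b_j=u_j\beta_j&&(0\le j\le d),\\
&b_{j+1}^2=a_jb_j&&(d\le j<I),\\
&2a_{j+1}=a_j+b_j&&(0\le j<I),
\end{aligned}$$
with $L=O(\log n)$ unknowns.

All $a_j,b_j,\beta_j$ lie in the sector $|\arg|\le\pi/4$ and have modulus at most 2. Hence $\Re a_j\ge2^{-j}$. A geometric mean is at least the smaller of its terms in modulus, so all $\beta_j$, and all $b_j$ with $j\ge d$, have modulus at least $n^{-O(1)}$. In the order of evaluation, the Jacobian is triangular. Its entries are at most $n^{O(1)}$, and its diagonal entries are at least $n^{-O(1)}$ in modulus. Therefore $\|J^{-1}\|\le2^{O(\log^2n)}$.

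Take $r=\lceil2n/s\rceil$, where $s=\log^{O(1)}n$ is a power of four. Direct evaluation and triangular inversion give the approximations $\hat v,\hat G$ of Section 3.3. With Newton's iteration for roots and reciprocals, this takes at most $\log^{c'}n$ additions and multiplications of $O(r)$-bit numbers, where $c'$ does not depend on $s$. These numbers fit in a square of $O(P\log^{c'}n/s)$ processors. If $s\ge\log^{3c'}n$ and $P\ge s$, the computation takes $O(\sqrt P)$ steps.

Lemma 3.2 now expresses $\eta=1/a_I$, within $2^{-2n}$, by a ring program. Its inputs are the windows of $x$ and $O(L^2)$ numbers of $O(n/s)$ bits. They satisfy (7) if also $s\ge\log^{10}n$. Having fixed $s$, we fix $P=\log^{O(1)}n$ so large that the program has length at most $P^{1/8}$. By Lemma 4.3 and (8), $\ln x$ is cheap.

For the exponential, let $|x|\le2^{-9}$. Newton's iteration applied to the AGM logarithm [11], [12] gives $y$ with $|y-e^x|\le2^{-r-3}$. It uses polylogarithmically many operations on $O(r)$-bit numbers, and we choose $c'$ to cover them too. Compute $z=x-\ln y$ to $m$ bits by the preceding construction. Then $|z|\le2^{-r}$ and $e^x=ye^z$, up to the error in $z$. The ring program for (4) has polylogarithmic length, so Lemmas 3.1 and 4.3 make $e^z$ cheap, after enlarging $P$ if necessary.

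### 5.4 Complete Arithmetic Units

Choose the constant $C$ of Section 4 so that every latency in $[\log n,\sqrt n]$ is short or long. At each such latency, addition, multiplication, $\exp$ near 0 and $\ln$ near 1 are now cheap to $\Theta(n)$ bits.

An *elementary expression* is a fixed formula built from real variables and complex constants by $+,-,\times,\div$, $\exp$ and the principal branch of $\ln$. It is *regular* on a compact set if, on that set, no divisor vanishes and no argument of $\ln$ lies in $(-\infty,0]$. Roots, powers, the trigonometric functions and their inverses have such expressions away from their singularities.

The operations of a regular expression reduce to the cheap ones as follows.

- On a bounded set, $\exp$ is obtained by scaling the argument and squaring $O(1)$ times.
- On a compact set off the cut, $O(1)$ leading bits select a stored constant $\gamma$ such that $x/\gamma$ is close to 1 and $\ln x=\ln\gamma+\ln(x/\gamma)$.
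- A quotient is $u/v=u\bar v\exp(-\ln|v|^2)$.

Every operation is Lipschitz near the compact range of its arguments, so $O(1)$ guard bits suffice for the whole expression.

For division and square root, an approximation with $O(1)$ extra bits leaves $O(1)$ candidates for the truncated result and its round bit. Exact back-multiplication selects the right candidate and shows whether the remainder vanishes. This determines the result in every IEEE rounding direction.

**Theorem 5.1.** *Let $f$ be an elementary expression that is regular on a compact set $\mathcal K\subset\mathbb R^d$, and let $\log n\le T\le\sqrt n$. In the model of Section 2, there is a chip with time $O(T)$ and area $O(n^2/T^2)$ that computes $f(x)$ with absolute error at most $2^{-n}$, for every $x\in\mathcal K$ with $n$ fractional bits. The constants depend only on $f$ and $\mathcal K$. The same bounds hold for the correctly rounded quotient and square root of normalized $n$-bit significands.*

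## 6 Discussion

### 6.1 Optimality

The shifting argument of [2], [3] can be adapted to approximate evaluation. Let $f$ be real, twice continuously differentiable and not affine on an interval. On some compact interior subinterval, the range of $f'$ contains a neighborhood of a dyadic rational $\beta$.

Put $\ell=\lfloor n/10\rfloor$. For every integer $j\le2\ell$, there is a multiple $x_j$ of $2^{5\ell-n}$ such that
$$f'(x_j)=\beta+2^{j-4\ell}+O(2^{5\ell-n}).$$
Give the chip the input $x_j+2^{4\ell-n}V$, where $0\le V<2^\ell$. The bits of $V$ are input bits in positions that do not depend on $j$. By Taylor's formula, the output, scaled by $2^n$ and rounded down to an integer, is
$$Y=2^nf(x_j)+2^{4\ell}\beta V+2^jV+O(1).\tag{9}$$
For large $n$, the second term is a multiple of $2^{3\ell}$. So for $0\le j\le2\ell$, bits $j,\dots,j+\ell-1$ of $Y$ form the number $V+\gamma\bmod2^\ell$, where $\gamma$ takes $O(1)$ values for each $j$.

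If one node reads more than $\ell/3$ bits of $V$, then $T=\Omega(n)$. Otherwise, a cut through $O(\sqrt A)$ wires leaves at least $\ell/3$ bits of $V$ on each side [1]. Consider the pairs formed by a bit of $V$ and an output position in $[\ell,2\ell)$. The cut separates at least $\ell^2/3$ of them. Hence, for some $j\in(0,2\ell)$, there is a set $S$ of at least $\ell/12$ indices such that the bits $V_i$, $i\in S$, are read on one side and the bits $Y_{i+j}$ are written on the other.

Set the remaining bits of $V$ to zero. For fixed $\gamma$, two different values of $V$ give sums $V+\gamma$ that differ at the lowest position where the values differ. That position lies in $S$. The receiving side therefore produces $\Omega(2^{|S|})$ different outputs while its own inputs are fixed. It receives $O(\sqrt A\,T)$ bits across the cut, so $AT^2=\Omega(n^2)$.

Finally, apply (9) with $j=c-1-i$ and $V\in\{0,2^i\}$, where $c$ is a large constant. The two outputs differ modulo $2^c$, so the last $c$ bits of $Y$ together depend on all $\ell$ bits of $V$. A bit written within $T$ cycles depends on at most $2^{O(T)}$ input bits.

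**Theorem 6.1.** *Let $f$ be real, twice continuously differentiable and not affine on an interval. Every chip that evaluates $f$ there with absolute error at most $2^{-n}$, on inputs with $n$ fractional bits, satisfies $AT^2=\Omega(n^2)$ and $T=\Omega(\log n)$.*

Division is covered by fixing the dividend. For non-affine real elementary functions of one variable, Theorem 5.1 is therefore optimal in both its area and its smallest latency.

### 6.2 Comparison and Scope

**Table 1.** Area-time bounds in the synchronous model.

| Operation | Method | Smallest latency covered | $AT^2$ |
|---|---|---|---|
| Multiplication | [4] | $\log n$ | $\Theta(n^2)$ |
| Division, square root | [6] | $\log^2n$ | $\Theta(n^2)$ |
| Division | [7] | $\log^{1+\epsilon}n$ | $\Theta(n^2)$ |
| Logarithm | AGM on the units of [4], [6] | $\log^3n$ | $O(n^2\log^2n)$ |
| Division, square root, $\exp$, $\ln$, $\sin$, $\arctan$ | Proposed | $\log n$ | $\Theta(n^2)$ |

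The constructions assume unit wire delay, as do [4] and [7]. Their constants are large, and no advantage is claimed at standard floating point wordlengths. For transcendental functions the guarantee is an absolute error bound, and correct rounding is not claimed.

## 7 Conclusion

The short factors that allow rectangular multipliers in Goldschmidt division also allow a long computation to be written as one exact integer of linear length. This integer can be evaluated in residue channels at the area-time cost of a bounded number of multiplications. In the synchronous VLSI model, division, square root and fixed regular elementary expressions thus cost no more than multiplication, up to constant factors, at every latency from $\log n$ to $\sqrt n$.
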